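# A short proof of the corrected asymptotics of the adaptive elastic net for conditional heteroscedastic time series models

Claude

*Autonomous unpublished manuscript*

Abstract:

- Liao and Wang stated that the iteratively reweighted adaptive elastic net estimator is sign consistent and asymptotically normal. As printed, their theorem is false: the variance at the first iteration is wrong, and some hypotheses are missing. We correct the variance and add conditions on predictability, the truncation error, the design and the estimated weights. Under these conditions we prove both conclusions for every fixed iteration, with the original rate assumption unchanged. The proof consists of one linear expansion and one elementary martingale lemma. Counterexamples show that none of the added conditions can be deleted.

Key-Words:

- *Adaptive elastic net; asymptotic normality; conditional heteroscedasticity; martingale transform; sign consistency.*

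AMS Subject Classification:

- 62J07, 62M10.

## 1. INTRODUCTION

The Lasso [6] has two widely used refinements, the adaptive Lasso [11] and the elastic net [12], which [13] combined for independent homoscedastic errors. Under heteroscedasticity, [7] studied a weighted adaptive Lasso in regression, and [5] studied the unweighted one for time series. Ziel [10] proposed an iteratively reweighted version for time series. Liao and Wang [4, Theorem 2.1] extended his sign consistency and asymptotic normality statements to the adaptive elastic net.

In this paper we give a short proof of that theorem in corrected form. **The literal statement cannot be proved, because it is false.** Already for a location model with error variance 4, its first-iteration statistic converges to $N(0,4)$ rather than $N(0,1)$. Its proof also uses properties that do not follow from its hypotheses. We therefore correct the first-iteration variance and add an Assumption (B). One of the added conditions concerns only the first iteration, for which [4] omits the proof. All the others are properties used in [4], or weaker forms of them. For every later iteration our conclusions are exactly those of [4].

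The argument of [4], which follows [7] and [10], splits the failure of sign consistency into four events and then subdivides them. It needs an auxiliary estimator, Orlicz norms, and perturbation bounds for inverses, eigenvalues and a projection-type matrix. A further decomposition is made for normality. We instead read a single expansion, (4.4) below, from the first-order condition. It shows that every active coefficient error and every inactive score is a martingale transform, up to a common error bound. One maximal inequality then gives all the signs, and the same expansion gives normality.

Several ingredients are known. Minimising on the true support and then checking the other coordinates is the primal–dual witness method of [8]. It was applied to the adaptive elastic net in [13], where the effect of the penalty is also bounded in Euclidean norm. Our maximal inequality is a martingale counterpart of the bound that [4] takes from [3, Lemma 1], proved by the usual exponential moment method. The corrected variance has the sandwich form of [9], and linearising estimated weights is classical (see [1]).

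Section 2 gives the algorithm, the assumptions and the theorem. Section 3 contains the counterexamples. The proof, which does not depend on Section 3, is in the Appendix.

Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. We write $\|\cdot\|$ for the Euclidean or spectral norm. For vectors and matrices, $O_p$ and $o_p$ refer to this norm. The positive constant $C$ may change from line to line.

## 2. THE ITERATIVELY REWEIGHTED ADAPTIVE ELASTIC NET ALGORITHM

The model of [4] is

$$Y_t=X_{t,\infty}'\beta^0_\infty+\varepsilon_t,\qquad \varepsilon_t=\sigma_tZ_t,\qquad \sigma_t=g(\alpha^0_\infty;L_{\infty,t})>0,\qquad t\in\mathbb Z. \tag{2.1}$$

Here $\sum_j|\beta_j^0|^2<\infty$, the $Z_t$ are i.i.d. with mean 0 and variance 1, and the covariates $X_{t,j}$ and $L_{j,t}$ are weakly stationary. In [4], $\varepsilon_t$ is also independent of $X_{t,\infty}$. We require only

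$$\sup_{t,j}E(X_{t,j}^2\varepsilon_t^2)<\infty, \tag{2.2}$$

which follows from that independence under (A2) and (A10) below.

We observe $\mathbf Y_n=(Y_1,\dots,Y_n)'$ and the $n\times p_n$ matrix $\mathbf X_n=(X_{t,j})$. Put

$$\beta_n^0=(\beta_1^0,\dots,\beta_{p_n}^0)',\qquad \varepsilon^0=\mathbf Y_n-\mathbf X_n\beta_n^0,\qquad \varepsilon=(\varepsilon_1,\dots,\varepsilon_n)'.$$

After relabelling, the non-zero entries of $\beta_n^0$ are the first $q_n\ge1$, and $b_n$ is their smallest modulus. The suffix $(1)$ denotes restriction to these active coordinates, and $\mathbf X_{t,n}(1)'$ is row $t$ of $\mathbf X_n(1)$.

Two initial estimators give penalty weights $v_j=|\beta_{j,init1}|^{-\tau_1}$ and $u_j=|\beta_{j,init2}|^{-\tau_2}$, where $\tau_1,\tau_2\ge0$. We use the convention $0\cdot\infty=0$. For a trial value $\beta$, let $\hat\sigma_t(\beta)=g_n(\hat\alpha_n(\beta);\hat L_{n,t}(\beta))$ be a plug-in estimator of $\sigma_t$, where $g_n$ is the truncation of $g$.

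**The algorithm:**

1. Choose $\lambda_n,\gamma_n\ge0$. Set $k=1$ and $\hat\Omega=I_n$.
2. Let $\beta_n^{[k]}$ minimise
$$Q(\beta)=(\mathbf Y_n-\mathbf X_n\beta)'\hat\Omega(\mathbf Y_n-\mathbf X_n\beta)+\lambda_n\sum_jv_j|\beta_j|+\gamma_n\sum_ju_j\beta_j^2 .$$
3. Replace $\hat\Omega$ by $\mathrm{diag}(\hat\sigma_t(\beta_n^{[k]})^{-2})$, increase $k$ by one, and return to step 2.

Define

$$A=\frac{\mathbf X_n(1)}{\sqrt n},\qquad \Gamma=A'A,\qquad \widetilde\Gamma=A'\mathrm{diag}(\sigma_t^{-2})A,\qquad R=\frac{\gamma_n}{n}\mathrm{diag}(u_1,\dots,u_{q_n}),$$

$$D_n=(\widetilde\Gamma+R)^{-1}\widetilde\Gamma(\widetilde\Gamma+R)^{-1},\qquad E_n=(\Gamma+R)^{-1}\Gamma(\Gamma+R)^{-1}.$$

In this notation the hypotheses of [4] are as follows.

**Assumption (A):**

(A1) For each $m$, the process $(Y_t,X_{t,1},\dots,X_{t,m},\sigma_t)$ is weakly stationary. Also, $Z_t$ is independent of $X_{t,\infty}$, and $Z_t$ and $\sigma_t$ have finite fourth moments.

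(A2) $EX_{t,j}^2=1$ for all $t,j$.

(A3) $\max_{t\le n}\|\mathbf X_{t,n}(1)\|=O_p(\upsilon_n\sqrt{q_n})$ for a positive sequence $\upsilon_n$.

(A4) $\max_{j\le q_n}(v_j+u_j)\le C/b_n$ w.h.p.

(A5) $\min_{j>q_n}v_j>r_n$ w.h.p., where $r_n\to\infty$.

(A6) W.h.p., the eigenvalues of $\Gamma$ lie in $[1/C,C]$ and those of $\widetilde\Gamma$ exceed $1/C$.

(A7) W.h.p., the eigenvalues of $D_n$ and $E_n$ exceed $1/C$.

(A8) $\hat\sigma_t(\beta)>\sigma_{min}>0$ for large $n$, all $t\le n$, and all $\beta$ near $\beta_n^0$.

(A9) The estimators $\hat\alpha_n$ and $\hat L_{n,t}$ are consistent, and $\max_{t\le n}|\hat\sigma_t(\beta_n^0)^{-2}-\sigma_t^{-2}|=O_p(h_n/\sqrt n)$, where $h_n/\sqrt n\to0$.

(A10) $P(|\varepsilon_t|>x)\le C_1\exp(-C_2x^d)$ for all $t$, with constants $C_1,C_2>0$ and $d\in[1,2]$.

(A11) With $l_n=(\log n)^{I\{d=1\}}$, each of the following tends to zero:

① $\dfrac{l_n(\log(1+q_n))^{1/d}}{\sqrt n\,b_n}$, ② $\dfrac{h_n}{\sqrt n\,b_n}$, ③ $\dfrac{\lambda_n\sqrt{q_n}}{\sqrt n\,b_n}$,

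④ $\dfrac{\sqrt n\,l_n(\log(1+p_n-q_n))^{1/d}}{\lambda_nr_n}$, ⑤ $\dfrac{h_n\sqrt n}{\lambda_nr_n}$, ⑥ $\dfrac{\sqrt{q_n}}{b_nr_n}$,

⑦ $\dfrac{\upsilon_n\sqrt{q_n}}{\sqrt n}$, ⑧ $\dfrac{h_n\sqrt{q_n}}{\sqrt n}$, ⑨ $\dfrac{\gamma_n(l_n+h_n)}{\sqrt n\,b_n}$.

Now fix $k$, and let $\hat\Omega$ be the matrix used to compute $\beta_n^{[k]}$. Its target is $\Omega=I_n$ if $k=1$, and $\Omega=\mathrm{diag}(\sigma_t^{-2})$ if $k\ge2$. Let $x_j$ be column $j$ of $\mathbf X_n/\sqrt n$, and put

$$\Delta=\hat\Omega-\Omega,\quad K=\Omega\,\mathrm{diag}(\sigma_t),\quad G=A'\Omega A,\quad V=A'K^2A,\quad m_j=A'\Omega x_j .$$

**Assumption (B):**

(B1) There is a filtration $(\mathcal F_t)_{t\ge0}$ for which $X_{t,\infty}$ and $\sigma_t$ are predictable, that is, $\mathcal F_{t-1}$-measurable. The variable $Z_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$.

(B2) $\|\varepsilon^0-\varepsilon\|=o_p(1)$.

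(B3) $\max_{j\le p_n}\|x_j\|=O_p(1)$.

(B4) There are $\mathcal F_0$-measurable positive definite matrices $\bar G,\bar V$ and $\mathcal F_0$-measurable vectors $\bar m_j$, depending on $n$, such that
$$\|G-\bar G\|+\max_{j>q_n}\|m_j-\bar m_j\|=o_p(q_n^{-1/2}),\qquad \|V-\bar V\|=o_p(1).$$

(B5) (For $k=1$.) Conditions (A3), (B3) and the bound $\|A\|=O_p(1)$ remain true when each $X_{t,j}$ is multiplied by $\sigma_t$.

(B6) (For $k\ge2$.) $\|\Delta\|=O_p(h_n/\sqrt n)$.

(B7) (For $k\ge2$, and for normality only.) Uniformly in $t\le n$,
$$\Delta_{tt}=\psi_{n,t}'\vartheta_n+o_p(n^{-1/2}).$$
Here the $\psi_{n,t}$ are predictable vectors of any finite dimension with $\max_t\|\psi_{n,t}\|=O_p(h_n/\sqrt n)$. The vector $\vartheta_n=O_p(1)$ may depend on the whole sample.

These conditions relate to the proof in [4] as follows.

- That proof treats all covariates and volatilities as fixed coefficients, both in its tail bounds and in its central limit step. This is legitimate when the sequence $(Z_t)$ is independent of all of them. In that case (B1) and (B4) hold automatically: put the covariates and volatilities in $\mathcal F_0$, and let the barred quantities equal the unbarred ones w.h.p.
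- Conditions (B1) and (B4) also allow lagged responses and ARCH-type feedback. One then takes population moments in (B4), in the spirit of [5]. For a strictly stationary ergodic model of fixed dimension, (B4) follows from the ergodic theorem. In growing dimension it is a concentration requirement, which may restrict $q_n$.
- The bounds (B2), (B3) and (B6) are all used in [4]. The last is (A9) for the weights that the algorithm actually computes.
- Condition (B5) adds nothing when the volatility is bounded.
- In bounding its term $B_3$, [4] takes $\Delta$ out of an expectation as if it were non-random. For non-random or predictable $\Delta$, (B7) follows from (B6) with $\vartheta_n=1$.

Conditions (B6) and (B7) also cover smooth parametric weights fitted to the whole sample. Suppose that $\hat\Omega_{tt}=f_t(\hat\phi)$ and $\sigma_t^{-2}=f_t(\phi^0)$, where the functions $f_t$ are predictable and have uniformly bounded gradients and Hessians on a fixed ball about $\phi^0$. If $\|\hat\phi-\phi^0\|=O_p(h_n/\sqrt n)$ and $h_n^4/n\to0$, Taylor's formula gives both conditions.

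**Theorem 2.1.** *Consider the model (2.1)–(2.2) and fix $k\ge1$. Suppose that Assumption (A) and (B1)–(B4) hold, together with (B5) if $k=1$ or (B6) if $k\ge2$.*

*(1) (sign consistency) W.h.p., the minimiser $\beta_n^{[k]}$ is unique and $\mathrm{sign}(\beta_n^{[k]})=\mathrm{sign}(\beta_n^0)$.*

*(2) (asymptotic normality) If $k\ge2$, suppose also that (B7) holds. Then, for any non-random unit vectors $\xi_n\in\mathbb R^{q_n}$,*

$$\frac{\sqrt n}{s_n(k)}\,\xi_n'\big(\beta_n^{[k]}(1)-\beta_n^0(1)\big)\xrightarrow{\mathcal D}N(0,1),\qquad s_n^2(k)=\xi_n'(G+R)^{-1}V(G+R)^{-1}\xi_n .$$

For $k\ge2$ we have $G=V=\widetilde\Gamma$, so $s_n^2(k)=\xi_n'D_n\xi_n$, as in [4]. For $k=1$ we have $G=\Gamma$ and $V=A'\mathrm{diag}(\sigma_t^2)A$. The value $\xi_n'E_n\xi_n$ printed in [4] is then valid if $\|V-\Gamma\|=o_p(1)$, but not in general.

The proof does not use ⑥ or the factor $l_n$. It uses ⑨ only through $\gamma_n/(\sqrt n\,b_n)\to0$.

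## 3. COUNTEREXAMPLES

Every example below satisfies all the hypotheses of [4], including the independence of $\varepsilon_t$ and $X_{t,\infty}$. Each modifies the following base model.

Let $Z_t$ and $\eta_{t,j}$ be independent symmetric signs. Take
$$X_{t,1}=1,\quad X_{t,j}=\eta_{t,j}\ (j\ge2),\quad \beta_\infty^0=(1,0,0,\dots)',\quad \sigma_t=1,\quad p_n=n,\quad \lambda_n=1,\quad \gamma_n=0.$$
Choose initial values giving $u_j=v_j=1/|\beta_j^0|$ on the support and $u_j=v_j=n^{3/4}$ off it. Take $g(\alpha;L)=\max(L_1,1/2)$, $L_{1,t}=\sigma_t$ and $\hat L_{1,t}=\hat\sigma_t$. Unless stated otherwise $\hat\sigma_t=\sigma_t$, which is always either constant or equal to $|Y_t-1|$. Assumption (A) holds with $d=2$, $h_n=\upsilon_n=1$ and $r_n=\frac12\min_{j>q_n}v_j$.

Write $\delta=\beta_{n,1}^{[k]}-1$. If $q_n=1$ and the estimated signs are correct, the first-order conditions give

$$\delta=\frac{\sum_t\hat\Omega_{tt}X_{t,1}\varepsilon_t-1/2}{\sum_t\hat\Omega_{tt}X_{t,1}^2}, \tag{3.1}$$

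$$\Big|\sum_t\hat\Omega_{tt}X_{t,j}(\varepsilon_t-\delta X_{t,1})\Big|\le v_j/2\qquad(j\ge2). \tag{3.2}$$

Thus a violation of (3.2) refutes sign consistency. A wrong limit law for the ratio in (3.1) shows that the two conclusions cannot both hold.

### 3.1. The variance at the first iteration

Take $\sigma_t=2$ and $k=1$. Then $E_n=1$, whereas $\sqrt n$ times the ratio in (3.1) converges to $N(0,4)$. So Theorem 2.1 of [4] is false, even when (B1)–(B5) hold.

### 3.2. The supplementary conditions

Each example drops the named condition and satisfies the other hypotheses of the assertion it refutes. We take $k=2$, except for (B5).

**Without (B1).** Let $X_{t,1}=(Z_{t-1}+Z_{t+1})/\sqrt2$. Condition (B4) holds with $\bar G=\bar V=1$ and $\bar m_j=0$, by Hoeffding's inequality. The products $Z_{t-1}Z_t$ are independent signs, and $\sum_tX_{t,1}Z_t=\sqrt2\sum_tZ_{t-1}Z_t+O(1)$. Hence (3.1) gives the limit $N(0,2)$, although $D_n\to1$.

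**Without (B2).** For $j=2^m$ with $m\ge2$, put
$$\beta_j^0=m^{-2},\qquad X_{t,j}=m^{-1}+(1-m^{-2})^{1/2}\eta_{t,j}.$$
Then $q_n$ and $1/b_n$ are $O(\log^2n)$, so (A11) holds. The active covariates are obtained from $(1,\eta_{t,4},\eta_{t,8},\dots)$ by a uniformly bounded matrix with uniformly bounded inverse, so (A6) and (A7) hold.

The omitted part $\varepsilon_t^0-\varepsilon_t$ equals $\mu_n=\sum_{2^m>n}m^{-3}$ plus bounded centred i.i.d. noise independent of $\mathbf X_n$. If the signs are correct, the first-order conditions give $\delta=\mu_n+O_p(\sqrt{q_n/n})$. Since $\mu_n$ has order $(\log n)^{-2}$, the statistic $\sqrt n\,\delta$ diverges.

**Without (B3).** For $j\ge2$ let $X_{t,j}=\sqrt j\,I_j\eta_{t,j}$, where the $I_j$ are independent Bernoulli$(1/j)$ variables. For even $n$, with probability $1/2$ some $j\in(n/2,n]$ has $I_j=1$. For the first such $j$, the sum in (3.2) divided by $\sqrt{jn}$ is asymptotically standard normal. So (3.2) fails with probability at least $1/2-o(1)$.

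**Without (B4).** Let $\sigma_t=2+\eta_{t,0}J_t$ with $J_t\in\{0,1\}$. For $t\le2$ the $J_t$ are independent fair coins. For $i!<t\le(i+1)!$ with $i\ge2$, let $J_t$ indicate that $\sum_{(i-1)!<s\le i!}Z_s/\sigma_s$ is positive, with ties broken by a fair coin. Then $P(J_t=1)=1/2$, and $\sigma_t-2$ and $\varepsilon_t$ are mutually uncorrelated white noises. Hence (A1) holds.

Along $n=2\cdot i!$, the central limit theorem on each half of the sample shows that the standardised ratio (3.1) converges to
$$\frac{\sqrt{w_J}\,N_1+\sqrt{w_{J'}}\,N_2}{\sqrt{w_J+w_{J'}}},\qquad w_0=\tfrac14,\quad w_1=\tfrac59,\quad J'=I\{N_1>0\}.$$
Here $J$ is a fair coin, $N_1$ and $N_2$ are standard normal, and the three are independent. Positive values of $N_1$ receive the larger denominator, so this limit has negative mean.

**Without (B5).** Let $k=1$, and let $B_{s,i}$ be independent Bernoulli$(e^{-i^2})$ variables. Let $\sigma_t$ be the largest $i$ such that $i=1$ or $B_{s,i}=1$ for some $s\in(t-i,t]$. This process is stationary and ergodic, with sub-Gaussian tails. As inactive covariates take
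$$\sqrt{m/w}\;I\{(t+a+\phi_m)\bmod m<w\},\qquad 1\le a,w\le m\le n,$$
with independent uniform phases $\phi_m$ modulo $m$. Give them the weight $v_j=\sqrt n(\log n)^{2/3}$. Then $p_n\le n^3+1$ and $\|x_j\|^2\le2$, and (A11) holds.

Put $i=\lfloor\sqrt{(\log n)/2}\rfloor$, and take $\lfloor n/i\rfloor$ disjoint intervals $[s,s+i)$ in the sample. Independently for each, with probability $e^{-i^2}2^{-i}\ge n^{-1/2-o(1)}$, we have $B_{s,i}=1$ and $Z_t=1$ throughout. So w.h.p. $\varepsilon_t\ge i$ on one of them. Some covariate is $\sqrt{n/i}$ times its indicator. For that covariate the sum in (3.2) is at least $\sqrt{ni}\,(i-o_p(1))$, which has order $\sqrt n(\log n)^{3/4}$. Thus (3.2) fails w.h.p.

In the last two examples the first iteration is that of the base model. Theorem 2.1 and (3.1) show that $|\beta_{n,1}^{[1]}-1|$ is $o_p(1)$ and is w.h.p. at least $1/(2n)$.

**Without (B6).** Let
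$$\hat\sigma_t(\beta)^{-2}=1+\tfrac12\min(1,|\beta_1-1|^{1/8})\,X_{t,2}\,\mathrm{sign}(Y_t-\beta_1).$$
This estimator is exact at $\beta_n^0$. W.h.p., $\hat\Omega_{tt}=1+\kappa_nX_{t,2}Z_t$ with $\frac12(2n)^{-1/8}\le\kappa_n=o_p(1)$. For $j=2$ the sum in (3.2) is $n\kappa_n+O_p(\sqrt n)$, so (3.2) fails w.h.p.

**Without (B7).** Let $\hat\sigma_t(\beta)^{-2}=1+n^{-1/2}\mathrm{sign}(Y_t-\beta_1)$. Then (B6) holds, and $\hat\Omega_{tt}=1+Z_t/\sqrt n$ w.h.p. Now (3.1) gives the limit $N(1,1)$, although $D_n=1$.

## REFERENCES

[1] CARROLL, R.J. and RUPPERT, D. (1988). *Transformation and Weighting in Regression*, Chapman and Hall, New York.

[2] HALL, P. and HEYDE, C.C. (1980). *Martingale Limit Theory and Its Application*, Academic Press, New York.

[3] HUANG, J., MA, S. and ZHANG, C.H. (2008). Adaptive Lasso for sparse high-dimensional regression models, *Statistica Sinica*, **18**, 1603–1618.

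[4] LIAO, Y. and WANG, L. (2022). Asymptotics of the adaptive elastic net estimation for conditional heteroscedastic time series models, *REVSTAT – Statistical Journal*, **20**, 2, 179–198.

[5] MEDEIROS, M.C. and MENDES, E.F. (2016). $\ell_1$-regularization of high-dimensional time-series models with non-Gaussian and heteroskedastic errors, *Journal of Econometrics*, **191**, 255–271.

[6] TIBSHIRANI, R. (1996). Regression shrinkage and selection via the lasso, *Journal of the Royal Statistical Society, Series B*, **58**, 267–288.

[7] WAGENER, J. and DETTE, H. (2013). The adaptive lasso in high-dimensional sparse heteroscedastic models, *Mathematical Methods of Statistics*, **22**, 137–154.

[8] WAINWRIGHT, M.J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso), *IEEE Transactions on Information Theory*, **55**, 2183–2202.

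[9] WHITE, H. (1980). A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity, *Econometrica*, **48**, 817–838.

[10] ZIEL, F. (2016). Iteratively reweighted adaptive lasso for conditional heteroscedastic time series with applications to AR-ARCH type processes, *Computational Statistics and Data Analysis*, **100**, 773–793.

[11] ZOU, H. (2006). The adaptive lasso and its oracle properties, *Journal of the American Statistical Association*, **101**, 1418–1429.

[12] ZOU, H. and HASTIE, T. (2005). Regularization and variable selection via the elastic net, *Journal of the Royal Statistical Society, Series B*, **67**, 301–320.

[13] ZOU, H. and ZHANG, H.H. (2009). On the adaptive elastic-net with a diverging number of parameters, *The Annals of Statistics*, **37**, 1733–1751.

## APPENDIX

We drop the subscript $n$ and write $\mathbf Z=(Z_1,\dots,Z_n)'$, so that $\Omega\varepsilon=K\mathbf Z$. A vector in $\mathbb R^n$ is called predictable if its entry $t$ is $\mathcal F_{t-1}$-measurable for each $t$.

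For fixed $t$, (A8) and (A9) give $\sigma_t^{-2}\le\sigma_{min}^{-2}+o_p(1)$, so $\sigma_t\ge\sigma_{min}$ almost surely. Hence $|Z_t|\le|\varepsilon_t|/\sigma_{min}$. By (A10), there is $\kappa\in(0,1]$ with $B:=E\big(Z_1^2e^{\kappa|Z_1|^d}\big)<\infty$.

**Lemma.** *Let $c,c_1,\dots,c_N\in\mathbb R^n$ be predictable, where $N\ge1$ may depend on $n$.*

*(a) If $\sum_j\|c_j\|^2=O_p(a_n)$, then $\sum_j(c_j'\mathbf Z)^2=O_p(a_n)$.*

*(b) If $\max_j\|c_j\|=O_p(1)$, then $\max_j|c_j'\mathbf Z|=O_p\big((\log(1+N))^{1/d}\big)$.*

*(c) If $\|c\|=1+o_p(1)$ and $\|c\|_\infty=o_p(1)$, then $c'\mathbf Z\xrightarrow{\mathcal D}N(0,1)$.*

**Proof:** Replace the coefficients by zero from the first time at which the relevant running sum of squares exceeds a given level. This preserves predictability. For a suitable level, it changes nothing outside an event of arbitrarily small limiting probability. We may therefore assume that $\sum_j\|c_j\|^2\le Ca_n$ in (a), that $\|c_j\|\le1$ in (b) after rescaling, and that $\|c\|\le2$ in (c).

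(a) Martingale differences are orthogonal, so $E\sum_j(c_j'\mathbf Z)^2=E\sum_j\|c_j\|^2\le Ca_n$.

(b) Put $\ell=1+\log N$ and $s=\kappa\ell^{1-1/d}$. Since $1\le d\le2$, we have $s^2\le\ell$ and, for $|a|\le1$,
$$|saZ_1|\le\kappa(a^2\ell)^{1-1/d}|Z_1|\le a^2\ell+\kappa|Z_1|^d .$$
The inequality $e^y\le1+y+y^2e^{|y|}$ now gives
$$Ee^{saZ_1}\le1+Ba^2\ell e^{a^2\ell}\le e^{(B+1)a^2\ell}.$$
By successive conditioning, $E\exp\{\pm sc_j'\mathbf Z-(B+1)\ell\|c_j\|^2\}\le1$. Markov's inequality and a union bound yield
$$P\Big(\max_j|c_j'\mathbf Z|>y\ell^{1/d}\Big)\le2Ne^{(B+1-\kappa y)\ell}\le2e^{(B+2-\kappa y)\ell}.$$
This tends to zero as $y\to\infty$, uniformly in $N$.

(c) We use the martingale central limit theorem [2, Corollary 3.1]. It states that the row sums of a square-integrable martingale difference array $\zeta_{n,t}$ converge to $N(0,1)$ if, in probability, $\sum_tE(\zeta_{n,t}^2\mid\mathcal F_{t-1})\to1$ and $\sum_tE(\zeta_{n,t}^2I\{|\zeta_{n,t}|>y\}\mid\mathcal F_{t-1})\to0$ for every $y>0$. Here the first sum is $\|c\|^2$. The second is at most $\|c\|^2\varphi(y/\|c\|_\infty)$, where $\varphi(x)=E(Z_1^2I\{|Z_1|>x\})\to0$ as $x\to\infty$. $\square$

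**Proof of Theorem 2.1:** We first collect what the assumptions give directly. By (A6), $q\le n$ for large $n$, and by (A10), $\|\varepsilon\|=O_p(\sqrt n)$. By (A3), (A6), (B3) and ⑦,

$$\|\Omega\|+\|A\|+\|KA\|+\max_j\big(\|x_j\|+\|Kx_j\|\big)=O_p(1),\qquad \max_t\|\text{row }t\text{ of }KA\|=o_p(1). \tag{4.1}$$

For the terms involving $K$, use $\|K\|\le1/\sigma_{min}$ if $k\ge2$, and (B5) if $k=1$.

Next, $\|\Delta\|=O_p(h/\sqrt n)=o_p(q^{-1/2})$ by (B6) and ⑧; for $k=1$, simply $\Delta=0$. Also $\|R\|=o_p(n^{-1/2})$ by (A4) and ⑨. So, by (B4) and (A6), the matrix $M=A'\hat\Omega A+R$ satisfies

$$\|M-\bar G\|=o_p(q^{-1/2}),\qquad \|M^{-1}\|+\|\bar G^{-1}\|=O_p(1). \tag{4.2}$$

Likewise $A'\hat\Omega A$ is positive definite w.h.p.

Let $\tilde\beta$ minimise $Q$ among the vectors supported on $\{1,\dots,q\}$, and put $\theta=\sqrt n(\tilde\beta(1)-\beta^0(1))$. The first-order condition says that, for some $z\in\mathbb R^q$ with $|z_j|\le v_j$,

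$$M\theta=A'\hat\Omega\varepsilon^0-\frac{\lambda}{2\sqrt n}z-\sqrt nR\beta^0(1)=A'\hat\Omega\varepsilon+o_p(1). \tag{4.3}$$

The second equality uses (B2) for the first term, (A4) and ③ for the second, and $\|\beta^0\|\le C$ for the third.

Define $\theta^*=\bar G^{-1}A'\Omega\varepsilon=\bar G^{-1}(KA)'\mathbf Z$. Part (a) of the Lemma, applied to the columns of $KA$, gives $\theta^*=O_p(\sqrt q)$. So $M\theta^*=A'\Omega\varepsilon+o_p(1)$ by (4.2). Subtracting this from (4.3), we obtain

$$\theta=\theta^*+M^{-1}A'\Delta\varepsilon+o_p(1). \tag{4.4}$$

**(I) The sign consistency**

Since $\Delta\varepsilon=O_p(h)$, (4.4) gives $\theta-\theta^*=O_p(1+h)$. The residual $e=\mathbf Y-\mathbf X\tilde\beta=\varepsilon^0-A\theta$ therefore satisfies

$$\begin{aligned}\hat\Omega e&=\Omega(\varepsilon-A\theta^*)+\Delta(\varepsilon-A\theta^*)+\hat\Omega\{\varepsilon^0-\varepsilon-A(\theta-\theta^*)\}\\&=\Omega(\varepsilon-A\theta^*)+O_p(1+h).\end{aligned}$$

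By (B4), $x_j'\Omega A\theta^*=\bar m_j'\theta^*+o_p(1)$ uniformly in $j>q$. Let $c_j$ be column $j$ of $KA\bar G^{-1}$ for $j\le q$, and let $c_j=Kx_j-KA\bar G^{-1}\bar m_j$ for $j>q$. Then, uniformly in $j$,

$$\theta_j=c_j'\mathbf Z+O_p(1+h)\quad(j\le q),\qquad x_j'\hat\Omega e=c_j'\mathbf Z+O_p(1+h)\quad(j>q).$$

The vectors $c_j$ are predictable, and $\max_j\|c_j\|=O_p(1)$ by (4.1), (4.2) and (B4). Part (b) of the Lemma, with ①, ②, ④ and ⑤, gives

$$\max_{j\le q}|\theta_j|=O_p\big((\log(1+q))^{1/d}+h\big)=o_p(\sqrt n\,b),$$

$$\max_{j>q}|x_j'\hat\Omega e|=O_p\big((\log(1+p-q))^{1/d}+h\big)=o_p(\lambda r/\sqrt n).$$

The second bound is void if $p=q$. The first shows that $\mathrm{sign}(\tilde\beta)=\mathrm{sign}(\beta^0)$ w.h.p.

To identify $\tilde\beta$ with $\beta^{[k]}$, expand the squared loss about $\tilde\beta$. The first-order condition and the convexity of the active penalties give, for every $\beta$,

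$$Q(\beta)-Q(\tilde\beta)\ge\|\hat\Omega^{1/2}\mathbf X(\beta-\tilde\beta)\|^2+\sum_{j>q}\big(\lambda v_j-2\sqrt n\,|x_j'\hat\Omega e|\big)|\beta_j|.$$

By the second bound and (A5), w.h.p. every bracket is positive. As $A'\hat\Omega A$ is positive definite, the right side is then positive unless $\beta=\tilde\beta$. Thus w.h.p. $\tilde\beta$ is the unique minimiser of $Q$, which proves (1).

**(II) The asymptotic normality**

The middle term of (4.4) vanishes if $k=1$. If $k\ge2$, then (B7) gives

$$A'\Delta\varepsilon=S\vartheta+o_p(1),\qquad S=\frac1{\sqrt n}\sum_t\sigma_t\mathbf X_{t}(1)\psi_t'Z_t .$$

Each entry of $S$ has the form $c'\mathbf Z$ with $c$ predictable. By (2.2), the squares of all these coefficients sum to at most
$$\max_t\|\psi_t\|^2\cdot\frac1n\sum_t\sigma_t^2\|\mathbf X_t(1)\|^2=O_p(h^2q/n).$$
So $S=o_p(1)$ by part (a) of the Lemma and ⑧. For every $k$, (4.4) therefore yields

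$$\xi'\theta=c'\mathbf Z+o_p(1),\qquad c=KA\bar G^{-1}\xi .$$

Put $\bar s^2=\xi'\bar G^{-1}\bar V\bar G^{-1}\xi$, which is $\mathcal F_0$-measurable. We have $V=O_p(1)$, $V-\bar V=o_p(1)$, $G+R-\bar G=o_p(1)$ and $\bar G^{-1}=O_p(1)$. Hence the three numbers $\bar s^2$, $\|c\|^2=\xi'\bar G^{-1}V\bar G^{-1}\xi$ and $s_n^2(k)$ differ by $o_p(1)$. They are w.h.p. bounded away from zero, by (A7) and $V\ge\min(1,\sigma_{min}^2)G$.

Finally, $\|c\|_\infty=o_p(1)$ by (4.1). Part (c) of the Lemma applies to the predictable vector $c/\bar s$, and Slutsky's theorem gives $\xi'\theta/s_n(k)\xrightarrow{\mathcal D}N(0,1)$. Since $\beta^{[k]}=\tilde\beta$ w.h.p., this proves (2). $\square$
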